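# THE POLES OF SPLINE GRADUATION FOR ARBITRARY KNOTS

Claude

*Autonomous unpublished manuscript*

1\. *Introduction.*—In the note that introduced graduation by spline functions, Schoenberg¹ described the relation between roughness and fit by a convex arc whose coordinates are rational functions of the smoothing parameter. We ask how much more can be said when nothing is assumed about the position of the $n$ knots. As in his note, all observations have the same weight.

We determine all the arcs that occur, and show that about half of the poles, and no more, may be prescribed at will. The poles taken together obey a law of growth that differs from the familiar law for equal spacing by a logarithm, and an example shows that the logarithm is needed. As an application, we free the Craven–Wahba theorem on the expected cross-validation criterion from all conditions on the knots. The results are stated in sections 4 and 5 and proved in sections 6 to 9.

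2\. *The Arc and Its Poles.*—Let $1\le m<n$, let $x_1<\dots<x_n$ be real numbers, and put

$$Jf=\int (f^{(m)})^2dx,\qquad Ef=\sum_1^n (f(x_\nu)-y_\nu)^2 .$$

We omit Schoenberg's factor $(m!)^{-2}$, which only changes the scale. The letters $c,C$ denote positive constants that depend on $m$ alone.

The least value of $Jf$ subject to $f(x_\nu)=\eta_\nu$ is a quadratic form $\eta^TK\eta$, where¹

$$K=(m!)^2\,\Delta^TL^{-1}\Delta . \tag{1}$$

Here $\Delta$ forms the divided differences of order $m$, and $L$ is the Gram matrix of the B-splines. We number the eigenvalues of $K$ as

$$0=\lambda_1=\dots=\lambda_m<\lambda_{m+1}\le\dots\le\lambda_n .$$

The spline that minimizes $\epsilon Jf+Ef$ has the ordinates $Ay$, where $A=(I+\epsilon K)^{-1}$. Let $u$ and $v$ be the values of $J$ and $E$ at this spline. If $Ky\ne0$, expansion in eigenvectors gives

$$u=\sum_{i=1}^d\frac{\alpha_i\tau_i}{(1+\epsilon\tau_i)^2},\qquad v=\sum_{i=1}^d\frac{\alpha_i\epsilon^2\tau_i^2}{(1+\epsilon\tau_i)^2},\qquad 0\le\epsilon\le\infty, \tag{2}$$

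where the $\tau_i$ are distinct positive eigenvalues and the $\alpha_i$ are positive.

Any curve (2), with arbitrary distinct $\tau_i>0$ and arbitrary $\alpha_i>0$, will be called an *arc of rank $d$*. Since $\epsilon=-dv/du$, the arc determines its poles $-1/\tau_i$. Once the knots are fixed, the $\alpha_i$ can be given any values by the choice of $y$. Thus an arc occurs for given knots precisely when its $\tau_i$ are eigenvalues of $K$.

3\. *Earlier Work.*—Demmler and Reinsch² found the oscillation properties of this eigenvalue problem. For regularly distributed knots, Utreras and Speckman³ showed that $\lambda_j$ grows like $j^{2m}$. This growth underlies the theorems of Craven and Wahba, and of Li, on generalized cross-validation.⁴

For arbitrary knots, the partition method of Birman and Solomyak⁵ gives $\lambda_j\ge cj^{2m}n^{-1}(x_n-x_1)^{1-2m}$ for $j>m$. This bound says nothing about the ratio of two eigenvalues. When $m=1$, the matrix $K$ describes a string carrying equal beads. The classical inverse theory of such strings leaves the masses free,⁶ while the case of equal masses belongs to the inverse problem for weighted graph Laplacians.⁷

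4\. *Prescribing the Poles.*—We begin with

PROBLEM 1. *Which arcs occur, and how many knots are needed to produce all arcs of rank $d$?*

THEOREM 1. (a) *If $n\ge 2d+m-1$, then any $d$ distinct positive numbers are the $d$ largest eigenvalues of $K$ for a suitable set of $n$ knots. Hence every arc of rank $d$ occurs.*

(b) *There is a number $\theta_n>1$ such that, whatever the $n$ knots, no interval $[a,\theta_na]$ with $a>0$ contains more than $n/2$ eigenvalues. Hence some arcs of rank $d$ do not occur if $n<2d$.*

(c) *If $m=1$ we may take $\theta_n=2$, and no larger number serves for all $n$.*

By (a), a property of Schoenberg's curve holds for all data only if it holds for every curve (2). The number of knots asked for in Problem 1 is exactly $2d$ when $m=1$. For $m\ge2$ we locate it only between $2d$ and $2d+m-1$, and our proof gives no numerical value for $\theta_n$.

5\. *The Law of Growth.*—Theorem 1 allows many eigenvalues to be nearly equal, so the law $j^{2m}$ cannot hold in general. This leads to

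PROBLEM 2. *Given $m<k\le j\le n$, how small can $\lambda_j/\lambda_k$ be?*

We write $\sigma_i=\lambda_i^{-1/(2m)}$, with $\sigma_i=\infty$ for $i\le m$.

THEOREM 2. *Let $m<k\le j\le n$ and $\ell=\log(en/j)$. For all knots,*

$$j\sigma_j\le C\sum_{1\le i\le k\ell}\min(\sigma_i,\sigma_k). \tag{3}$$

*Moreover, the infimum being over all sets of $n$ knots,*

$$c\,\max\Big(1,\frac{j}{k\ell}\Big)^{2m}\le\ \inf\frac{\lambda_j}{\lambda_k}\ \le C\,\max\Big(1,\frac{j}{k\ell}\Big)^{2m}. \tag{4}$$

*For given $n$ and $k$, one set of knots gives the upper bound for all $j$ at once.*

Note that $k\ell\le n$, so the sum in (3) is defined.

The traces $t_1=\operatorname{tr}A$ and $t_2=\operatorname{tr}A^2$ are both used to count the degrees of freedom of a smoother.⁸ Always $m\le t_2\le t_1$, and for equally spaced knots the two are of the same order. In general we have

THEOREM 3. *For all knots and all $\epsilon>0$,*

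$$t_1\le C\,t_2\sqrt{\log(en/t_2)} . \tag{5}$$

*For each $k$ with $m<k\le n$, there are knots and a value of $\epsilon$ with $t_2\le Ck$ and $t_1\ge ck\sqrt{\log(en/k)}$.*

Suppose finally that $y=g+e$, where $g$ is any fixed vector and the errors $e_\nu$ are uncorrelated, with mean $0$ and variance $1$. Let $R(\epsilon)$ and $V(\epsilon)$ be the expected values of

$$\frac1n|Ay-g|^2\qquad\text{and}\qquad \frac{n\,|y-Ay|^2}{(n-t_1)^2},$$

the second expression being the criterion of generalized cross-validation.

THEOREM 4. *For all knots and all $g$, if $R(\epsilon)\le c$ and $V(\epsilon^*)\le V(\epsilon)$, then*

$$R(\epsilon^*)\le R(\epsilon)\Big(1+C\,R(\epsilon)\log\frac e{R(\epsilon)}\Big). \tag{6}$$

Thus a minimizer of $V$ is asymptotically efficient whenever the least risk tends to zero. Like the theorem of Craven and Wahba, this concerns the expected criterion and not the observed one.

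6\. *Construction of the Knots.*—For $m\ge2$, let $\gamma>0$ be the minimum of $\int_0^1(F^{(m)})^2$ under the conditions

$$F(0)=\dots=F^{(m-1)}(0)=0,\qquad F(1)=0,\qquad F'(1)=1 .$$

Let $F_0$ be the minimizer, continued beyond $1$ by its Taylor polynomial of degree $m-1$.

LEMMA 1. *Let $X$ be a set of more than $m$ knots, the last of which is $0$. Let $K_X$ be its matrix and let $\tau>0$. Adjoin either the single knot $D$, or the two knots $D$ and $D+t$, where*

$$t=2/\tau\quad(m=1),\qquad t=(2\gamma/\tau)^{1/2}D^{3/2-m}\quad(m\ge2).$$

*As $D\to\infty$, the new matrix tends, respectively, to*

$$K_X\oplus 0\qquad\text{or}\qquad K_X\oplus\frac\tau2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

*uniformly for $(X,\tau)$ in a compact set.*

*Proof.* For $m=1$ this is read off from $\eta^TK\eta=\sum(\eta_{\nu+1}-\eta_\nu)^2/(x_{\nu+1}-x_\nu)$.

Let $m\ge2$, and prescribe ordinates $\eta$ on $X$ and $\beta,\beta'$ at the two new knots. The substitution $F(\xi)=D^{1/2-m}f(D\xi)$ preserves $J$. The two new conditions say that $F(1)=\beta D^{1/2-m}$ and that the difference quotient of $F$ over $[1,1+t/D]$ equals

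$$\kappa=(\beta'-\beta)(\tau/2\gamma)^{1/2}.$$

Here $t/D\to0$. We must show that the least value of $J$ tends to $\eta^TK_X\eta+\gamma\kappa^2$.

For an upper bound, use the natural spline through $\eta$ on $x\le0$. Its polynomial continuation becomes, after the substitution, a polynomial $P_D$ of degree less than $m$ that tends to zero. On $[0,2]$ take

$$F=P_D+\kappa F_0+a\xi^m+b\xi^{m+1},$$

and continue by the Taylor polynomial of degree $m-1$. The two conditions form a linear system for $a,b$. Its matrix tends to one with rows $(1,1)$ and $(m,m+1)$, and its right side tends to zero. Hence $a,b\to0$, which gives the upper bound.

The minimizers therefore have bounded $J$. Since their values on $X$ are fixed, their derivatives of order less than $m$ at $0$ are bounded. A subsequence of the corresponding $F$ converges weakly in $H^m[0,2]$, and hence in $C^{m-1}$. The limit vanishes to order $m$ at $0$ and satisfies $F(1)=0$, $F'(1)=\kappa$. Thus the half-line $x>0$ contributes at least $\gamma\kappa^2-o(1)$ to $J$, while $x<0$ contributes at least $\eta^TK_X\eta$.

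For a single new knot, use $F=P_D+a\xi^m$; the lower bound is evident. The whole argument applies along convergent sequences of $(X,\tau)$, which gives the uniformity. ∎

*Proof of Theorem* 1(a). Let $0<a_1<\dots<a_d$ be given. Choose $\delta>0$ so that the intervals $[a_i-\delta,a_i+\delta]$ are disjoint and lie in $(0,\infty)$. Let $\tau=(\tau_1,\dots,\tau_d)$ range over their product $B$.

Start with $m+1$ equally spaced knots. Their matrix has rank one, and we choose the spacing so that its positive eigenvalue is $\tau_1$. By Lemma 1, adjoin in succession $d-1$ pairs with parameters $\tau_2,\dots,\tau_d$, and then $n-(2d+m-1)$ single knots. Take each distance $D$ independent of $\tau$ and sufficiently large.

The resulting matrix depends continuously on $\tau$. It lies within $\delta$ of a symmetric matrix with the eigenvalues $0,\dots,0,\tau_1,\dots,\tau_d$. Its $d$ largest eigenvalues $\Lambda_i(\tau)$ therefore satisfy $|\Lambda_i(\tau)-\tau_i|\le\delta$. The map $\tau\mapsto a+\tau-\Lambda(\tau)$ sends $B$ into itself, and at a fixed point, which exists by Brouwer's theorem, we have $\Lambda(\tau)=a$. ∎

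7\. *The Bound of One Half.*—Let $H$ have the entries $(-1)^{\mu+\nu}K_{\mu\nu}$. It is totally nonnegative, meaning that all its minors are nonnegative.² Indeed $L$ is totally nonnegative,⁹ so $L^{-1}$ becomes so after the same change of signs. The matrix $\Delta$ becomes, up to sign, a product of nonnegative bidiagonal matrices, and (1) applies. Also $Hz=0$ for $z=(1,-1,1,\dots)$.

We need one classical fact.⁶ If $H$ is positive semidefinite and totally nonnegative, and its $r$ largest eigenvalues are strictly greater than the others, then the exterior product of the corresponding eigenvectors has all its coordinates $\ge0$ or all $\le0$. This is the Perron–Frobenius theorem applied to the $r$th compound matrix.

*Proof of Theorem* 1(b). Suppose the assertion false. After scaling, there is a sequence of matrices $H_p$ having more than $n/2$ eigenvalues that tend to $1$. We may assume that $S_p=(I+H_p)^{-1}$ tends to a matrix $S$.

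The eigenspace $\mathcal E$ of $S$ for the eigenvalue $\frac12$ has dimension $d>n/2$. It is orthogonal to $z$, because $Sz=z$. Let $P$ be the orthogonal projection onto $\mathcal E$. Let $u_1,\dots,u_h$ be an orthonormal basis for the sum of the eigenspaces with eigenvalues below $\frac12$, and put

$$\mathcal C=\{\phi\in\mathcal E:\ \text{all coordinates of } u_1\wedge\dots\wedge u_h\wedge \phi \text{ are }\ge0\}.$$

This is a closed convex cone. The inner product of two such exterior products equals that of their last factors, so

$$\langle \phi,\phi'\rangle\ge0\qquad(\phi,\phi'\in\mathcal C). \tag{7}$$

We claim that *if $\Omega$ is diagonal and the largest eigenvalue of $P\Omega P$ on $\mathcal E$ is simple, then its eigenvector $\phi$ lies in $\mathcal C$ or in $-\mathcal C$.*

To see this, put $M=I-\delta\Omega$ with small $\delta>0$. The matrix $H_p'=M^{-1/2}H_pM^{-1/2}$ is again positive semidefinite and totally nonnegative, and

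$$(I+H_p')^{-1}=M^{1/2}(I-\delta S_p\Omega)^{-1}S_pM^{1/2}.$$

As $p\to\infty$, this tends to

$$S_\delta=S+\delta\big(S\Omega S-\tfrac12\Omega S-\tfrac12S\Omega\big)+O(\delta^2).$$

The compression of the first-order term to $\mathcal E$ is $-\frac\delta4P\Omega P$. For small $\delta$, the $h+1$ smallest eigenvalues of $S_\delta$ are therefore separated from the rest, and their spectral subspace tends, as $\delta\to0$, to the span of $u_1,\dots,u_h,\phi$. Apply the classical fact to $H_p'$ with $r=h+1$, let $p\to\infty$, and then let $\delta\to0$. This proves the claim.

Let $e_\nu$ be the coordinate vectors and put $q_\nu=Pe_\nu$. Suppose that $q_\mu$ and $q_\nu$ span a plane. For $s\ge0$ take $\Omega=e_\mu e_\mu^T-se_\nu e_\nu^T$. Then

$$P\Omega P=q_\mu q_\mu^T-sq_\nu q_\nu^T$$

has exactly one positive eigenvalue, and its eigenvector lies in that plane. For $s=0$ the eigenvector is $q_\mu$. As $s\to\infty$, its direction tends to the perpendicular to $q_\nu$. We may also interchange $\mu$ and $\nu$.

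Hence $\mathcal C$ contains nonzero vectors on the lines through $q_\mu$ and $q_\nu$, and on the perpendiculars to these lines in the plane. By (7), $\mathcal C$ meets the plane in a sector whose opening is at most a right angle. Both lines must therefore be edges of a right-angled sector, and so $q_\mu\perp q_\nu$.

The nonzero $q_\nu$ span $\mathcal E$, so they lie on exactly $d$ mutually perpendicular lines. Since $\sum z_\nu q_\nu=Pz=0$, each line carries at least two of them. Thus $n\ge2d$, a contradiction. ∎

The same proof applies to Whittaker's method, in which $L^{-1}$ is replaced by the identity.

*Proof of Theorem* 1(c). For $m=1$, the numbers $\lambda_2,\dots,\lambda_n$ are the stationary values of

$$\sum_{i=0}^{n-1}(\xi_{i+1}-\xi_i)^2\Big/\sum_{i=1}^{n-1}(x_{i+1}-x_i)\xi_i^2,\qquad \xi_0=\xi_n=0 .$$

For $b\ne0$ with $\lfloor (n-1)/2\rfloor$ components, consider

$$\xi=(b_1,b_1,b_2,b_2,b_3,b_3,\dots),\qquad \xi'=(b_1,-b_1,-b_2,b_2,b_3,-b_3,\dots),$$

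each completed by a zero if $n$ is even. The two denominators agree. The numerator for $\xi$ is less than $4|b|^2$, and that for $\xi'$ exceeds it by exactly $4|b|^2$. Hence the ordered stationary values on the two subspaces satisfy $r_i'>2r_i$. By Poincaré's separation theorem,

$$\lambda_{1+i+\lfloor n/2\rfloor}\ge r_i'>2r_i\ge2\lambda_{1+i}.$$

Thus $\theta_n=2$ is admissible. For unit spacing, $\lambda_{1+i}=4\sin^2(\pi i/2n)$, and the extremes of the $\lfloor n/2\rfloor+1$ largest eigenvalues tend to $2$ and $4$. ∎

8\. *Proof of the Law of Growth.*—If an interval $Q$ contains $\#Q$ knots, we call

$$w(Q)=\big(\#Q\cdot|Q|^{2m-1}\big)^{1/(2m)}$$

its weight. The weight of a group of consecutive knots is that of its convex hull. By $2Q$ and $3Q$ we mean the closed concentric double and triple of $Q$. The following lemma is the usual bracketing argument.⁵

LEMMA 2. *Let $\omega>0$. There is a constant $c_0=c_0(m)>0$ for which the following statements hold.*

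(i) *If $k$ intervals of weight at least $\omega$ have nonoverlapping doubles, then $\sigma_k\ge c_0\omega$.*

(ii) *If the knots are divided into $q$ groups of consecutive knots, each of weight at most $\omega$, then $\sigma_j\le\omega$ for $j>mq$.*

(iii) *The knots in any interval $Q$ can be divided into at most $1+2w(Q)/\omega$ groups of consecutive knots, each of weight at most $2\omega$.*

*Proof.* (i) Rescale a fixed smooth function so that it equals $1$ on $Q$ and vanishes outside the interior of $2Q$. Its value of $J$ is $C|Q|^{1-2m}$. These functions give a $k$-dimensional space of ordinates on which $\eta^TK\eta\le C\omega^{-2m}|\eta|^2$.

(ii) On the hull $Q$ of a group, $f$ differs from a Taylor polynomial of degree $m-1$ by at most $|Q|^{m-1/2}(\int_Q(f^{(m)})^2)^{1/2}$. The vectors that are polynomial of degree less than $m$ on each group form a space of dimension at most $mq$. On its orthogonal complement we therefore have $|\eta|^2\le\omega^{2m}\eta^TK\eta$.

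(iii) We may assume $w(Q)>0$. Put $p=\lceil w(Q)/\omega\rceil$. If $\#Q\le p$, use single knots. Otherwise cut $Q$ into $p$ equal parts, and cut also after every $\lceil\#Q/p\rceil$ knots. This gives at most $2p-1$ groups, each of weight at most $2w(Q)/p$. ∎

*Proof of* (3). Denote the sum in (3) by $\Sigma$. Its terms are nonincreasing, so extending its range by a bounded factor multiplies it by at most a bounded factor. By a change of scale we may assume $\sigma_k=c_0/2$. Then $k\le C\Sigma$.

Put $b=2^{2m-1}$. We use half-open dyadic intervals, those of generation $i\ge0$ having length $2^{-i}$. Only finitely many of them have weight at least $1$, and by Lemma 2(i) no $k$ of these have disjoint triples. There is consequently a set $Z$ of fewer than $k$ points meeting all these triples. To find it, choose the leftmost right endpoint, discard the triples that contain it, and repeat.

Call $Q$ *near* if $3Q$ meets $Z$. Each generation has at most $4k$ near intervals, and every interval of generation $0$ that contains a knot is near. Let $\mathcal W$ consist of the intervals of positive generation that are not near but have a near parent. They are disjoint, have weight less than $1$, and number at most $8k$ in each generation.

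If $Q\in\mathcal W$ and $x\in2Q$, then

$$|Q|/2\le\operatorname{dist}(x,Z)\le6|Q| .$$

Each double therefore meets a bounded number of the others, and $\mathcal W$ splits into a bounded number of classes with disjoint doubles. By Lemma 2(i), the $i$th largest weight in a class is at most $C\min(\sigma_i,\sigma_k)$. It follows that

$$\text{any } O(k\ell) \text{ members of } \mathcal W \text{ have total weight } O(\Sigma). \tag{8}$$

Let $i_1$ be the least integer with $b^{i_1}\ge n/k$. Every knot lies either in a member of $\mathcal W$ of generation at most $i_1$, or in a near interval of generation $i_1$. Given $\omega>0$, we form groups of weight at most $2\omega$ in three steps.

First take the members of $\mathcal W$ whose generation satisfies $b^i\le j/(64mk)$. Each contains fewer than $b^i$ knots, so together they contain at most $j/(4m)$ knots. Make each of these knots a group.

Next take the remaining members of generation at most $i_1$. They belong to at most $C\ell$ generations. By (8) and Lemma 2(iii), they yield at most $Ck\ell+C\Sigma/\omega$ groups.

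Finally, a near interval of generation $i_1$ has weight at most $(\#Q\,k/n)^{1/(2m)}\le1+\#Q\,k/n$. These intervals have total weight at most $5k$, and yield at most $4k+10k/\omega$ groups.

The total number of groups is thus

$$q\le \frac j{4m}+C_1k\ell+\frac{C_1\Sigma}{\omega},$$

with $C_1$ depending on $m$ alone. If $j\ge4mC_1k\ell$, choose $\omega=4mC_1\Sigma/j$. Then $mq<j$, and Lemma 2(ii) gives $\sigma_j\le2\omega$, which is (3). If $j<4mC_1k\ell$, then directly $j\sigma_j\le\sum_{i\le j}\min(\sigma_i,\sigma_k)\le C\Sigma$. ∎

*Proof of* (4). Since $\Sigma\le k\ell\sigma_k$, the lower bound follows from (3).

For the upper bound we take knots whose density is the critical weight $x^{-2m}$ of Hardy's inequality.¹⁰ Put

$$p=\lfloor(k-1)/m\rfloor,\qquad N=\lfloor n/p\rfloor,$$

so that $k/(2m)\le p<k$. Our knots consist of $p$ blocks, translated by $3,6,\dots,3p$, each of the form

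$$\nu^{-1/(2m-1)},\qquad \nu=1,2,\dots,N', \tag{9}$$

where $N'$ is $N$ or $N+1$, chosen so that the total is $n$. In a block, the shell $(2^{-i-1},2^{-i}]$ contains the knots with $b^i\le\nu<b^{i+1}$.

Let $T$ be the Taylor polynomial of $f$ of degree $m-1$ at the origin of a block. Then $|f(x)-T(x)|\le x^{m-1}\int_0^x|f^{(m)}|$. Summing over the block and using Hardy's inequality, we get

$$\sum_\nu (f-T)(x_\nu)^2\le C\sum_{i\ge0}2^i\Big(\int_0^{2^{-i}}|f^{(m)}|\Big)^2\le C\int_0^1(f^{(m)})^2 .$$

Since $mp<k$, the argument of Lemma 2(ii) gives

$$\sigma_k\le C. \tag{10}$$

It remains to show that

$$\sigma_j\ge c\min(1,k\ell/j). \tag{11}$$

Let $r$ be a positive integer, and consider a shell with $Cr\le b^i\le N/b$. Divide it into $r$ equal parts and take the middle half of each. The gaps between knots in this shell are at most $C2^{-i}b^{-i}$. Each of the chosen intervals therefore contains at least $cb^i/r$ knots and has weight at least $c/r$. Their doubles do not overlap. Counting the shells and the blocks, we obtain from Lemma 2(i) constants $c_2,C_2$ such that

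$$\sigma_j\ge c/r\qquad\text{if } N\ge C_2r\ \text{ and }\ j\le c_2\,pr\log(N/r). \tag{12}$$

Take $r=\lceil 2j/(c_2p\ell)\rceil$. If $\ell$ exceeds a suitable constant, then $pr\le2j$. Hence $N/r\ge n/(4j)\ge C_2$ and $\log(N/r)\ge\ell/2$. Thus (12) applies and gives (11).

If $\ell$ does not exceed that constant, then $j\ge cn$. Surround the $\nu$th knot of each block by an interval of length $c\nu^{-2m/(2m-1)}$, with $c$ so small that the doubles are disjoint. These $n$ intervals have weight at least $c/N$. Hence $\sigma_j\ge\sigma_n\ge ck/n$, and (11) holds again. ∎

9\. *The Traces and Cross-Validation.*—Let $a_i=(1+\epsilon\lambda_i)^{-1}$ be the eigenvalues of $A$.

*Proof of Theorem* 3. Let $k-1$ be the number of indices with $a_i>\frac12$. Then $m<k\le5t_2$. If $k=n+1$, then $t_1\le2t_2$. Otherwise put $M=\lfloor k\log(en/k)\rfloor$. We have

$$a_j\le\sigma_j^{2m}/\epsilon,\qquad \min(\sigma_i,\sigma_k)^{2m}/\epsilon\le2a_i .$$

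For $j>M$, inequality (3) and Hölder's inequality therefore give

$$a_j\le Cj^{-2m}M^{2m-1}\sum_{i\le M}a_i .$$

Summing over $j>M$, we find

$$t_1\le C\sum_{i\le M}a_i\le C\sqrt{Mt_2}.$$

The function $x\log(en/x)$ increases on $(0,n]$, and $k\le 5t_2$. Hence $M\le5t_2\log(en/t_2)$, and (5) follows.

For the second assertion use the knots (9), and put $\ell_0=\log(en/k)$. If $k\le j\le k\ell_0/2$, then $\log(en/j)\ge\ell_0/2$. By (11), at least $ck\ell_0$ eigenvalues are therefore at most $C$. By (3) and (10), we have $\sigma_j\le C\min(1,k\ell_0/j)$ for $j\ge k$, so that $\sum_{j\ge k}\lambda_j^{-2}\le Ck\ell_0$. The choice $\epsilon=\sqrt{\ell_0}$ now gives $t_1\ge ck\sqrt{\ell_0}$ and $t_2\le Ck$. ∎

*Proof of Theorem* 4. Put $\mu_1=t_1/n$ and $\mu_2=t_2/n$. As in the work of Craven and Wahba,⁴ direct computation gives

$$R=\frac1n|(I-A)g|^2+\mu_2,\qquad V-1=\frac{R-\mu_1^2}{(1-\mu_1)^2}. \tag{13}$$

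By (5), $\mu_1^2\le C\mu_2^2\log(e/\mu_2)$. Since $\mu_2\le R$, it follows that

$$|V-1-R|\le CR^2\log(e/R)\qquad\text{when } R\le c. \tag{14}$$

To exclude a small value of $V$ where $R$ is large, we show that

$$V-1\ge c\min(R,1)\qquad\text{for all }\epsilon>0. \tag{15}$$

By (5), there is a $\delta=\delta(m)\in(0,1)$ such that $\mu_2\le\delta$ implies $\mu_1^2\le\mu_2/2$. In this case (13) gives $V-1\ge R/2$.

Now let $\mu_2>\delta$. The numbers $r_i=1-a_i$ have mean $\bar r\le1-\delta$, and (13) gives

$$V-1\ge\frac1n\sum_i(r_i/\bar r-1)^2 .$$

Suppose the right side is less than $\zeta^2$, where $\sqrt\zeta\le\delta/2$. Call $i$ exceptional if $|r_i/\bar r-1|>\sqrt\zeta$. There are fewer than $\zeta n$ exceptional indices, and they include $1,\dots,m$. For every other index,

$$\bar r/2\le\epsilon\lambda_i=\frac{r_i}{1-r_i}\le4\bar r/\delta .$$

The first and last nonexceptional indices $k$ and $j$ thus satisfy

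$$m<k\le2\zeta n,\qquad j\ge n/2,\qquad \lambda_j/\lambda_k\le8/\delta .$$

But (4) gives $\lambda_j/\lambda_k\ge c\zeta^{-2m}$. This is a contradiction if $\zeta=\zeta(m)$ is small enough, and (15) is proved.

If $R(\epsilon)$ is sufficiently small and $V(\epsilon^*)\le V(\epsilon)$, then (14) and (15) give $R(\epsilon^*)\le CR(\epsilon)$. We may then apply (14) at both $\epsilon$ and $\epsilon^*$, and obtain (6). ∎

---

¹ Schoenberg, I. J., "Spline functions and the problem of graduation," *Proc. Nat. Acad. Sci. U.S.A.*, **52**, 947–950 (1964), Theorem 3 and formula (17).

² Demmler, A., and C. Reinsch, *Numer. Math.*, **24**, 375–382 (1975).

³ Utreras, F., *Numer. Math.*, **42**, 107–117 (1983); Speckman, P., *Ann. Statist.*, **13**, 970–983 (1985).

⁴ Craven, P., and G. Wahba, *Numer. Math.*, **31**, 377–403 (1979); Li, K.-C., *Ann. Statist.*, **14**, 1101–1112 (1986). Li treats the observed criterion, under a hypothesis on the eigenvalues.

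⁵ Birman, M. Sh., and M. Z. Solomyak, *Mat. Sb.*, **73**, 331–355 (1967).

⁶ Gantmacher, F. R., and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems* (AMS Chelsea, 2002).

⁷ Fallat, S., H. Gupta, and J. C.-H. Lin, "Inverse eigenvalue problem for Laplacian matrices of a graph," preprint (2024).

⁸ Buja, A., T. Hastie, and R. Tibshirani, *Ann. Statist.*, **17**, 453–510 (1989).

⁹ This follows from the total positivity of the B-splines and the composition formula; see Karlin, S., *Total Positivity* (Stanford, 1968), chap. 10.

¹⁰ For the use of dyadic shells and Hardy's inequality in eigenvalue problems on a half-line, compare Naimark, K., and M. Solomyak, *J. Funct. Anal.*, **151**, 504–530 (1997). The family $\mathcal W$ in section 8 is a Whitney decomposition near $Z$, and the selection of $Z$ is Gallai's argument for intervals.
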